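# When Is Nonparametric Causal Discovery Possible? An Exact Answer through Regression Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized score functions treat causal discovery as model selection for kernel regression, with the aim of covering arbitrary mechanisms and distributions. It is now known that no method is consistent for all distributions. In this paper we determine exactly which assumptions on the mechanisms make consistency possible. A class admits a locally consistent score if and only if the residual variance of the kernel regression can be consistently estimated from below. The class is arbitrary, and densities need not exist. The proof converts any consistent conditional independence test into a penalty for cross-validated kernel ridge regression. Under a closure assumption, the same condition on the causal mechanisms alone characterizes when the Markov equivalence class can be recovered by a method that asymptotically never asserts a false independence. We then identify the classes that satisfy the condition. For arbitrarily distributed causes and a compact family of noise laws, the criterion is combinatorial. For bounded densities, it is a common rate of kernel approximation, however slow.

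## 1 INTRODUCTION

When experiments are unavailable, causal structure has to be inferred from observations [18, 23]. Constraint-based methods do this by testing conditional independences, and score-based methods by comparing the fit of candidate graphs. The guarantees for the latter usually rest on *local consistency*: in large samples, adding an edge should improve the score exactly when it removes a false independence [7].

Classical scores have this property in parametric families. To go beyond them, Huang et al. [13] proposed scores based on regression in a reproducing kernel Hilbert space (RKHS), and stated local consistency under regularity conditions. Later work established greedy equivalence search (GES) given a consistent measure of dependence [22], and for smooth nonparametric models [3].

Some condition is unavoidable. Shah and Peters [21] showed that uniformly valid conditional independence tests have trivial power. Sutherland [24] recently ruled out even pointwise consistency, so no score is locally consistent for all distributions. On the positive side, Boeken et al. [5] showed that equicontinuity of a conditional law suffices, and He et al. [11] traced the failures of kernel tests to regression error. There are also general topological criteria for testability. They either require integrable densities [8], restrict the tests to finite precision [5], or involve all product laws in a way that is hard to verify [16]. These results do not say which mechanisms can be handled, or whether regression scores lose anything against other methods.

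We answer both questions. Our contributions are as follows:

- We give a necessary and sufficient condition for local consistency on an arbitrary class. Whenever any procedure is locally consistent, so is penalized, cross-validated RKHS regression (Theorem 1).
- We prove the corresponding equivalence for whole graphs. Only the regression of each variable on its true parents is restricted (Theorem 2).
- We characterize the classes that meet the condition, both for arbitrarily distributed causes (Theorem 3) and for bounded densities (Theorem 4).

## 2 BACKGROUND AND MOTIVATION

Two cases, in the style of [21, 24], show the difficulty. In both, $Z$ is uniform on $[0,1]$ and $X,Y\in\{-1,1\}$.

In *Case* 1, $X$ and $Y$ are independent given $Z$, each with conditional mean $\frac12\sin(2\pi MZ)$. Their covariance is $1/8$, and no edge should join them.

In *Case* 2, the pair $(X,Y)$ is independent of $Z$, with zero means and covariance $1/8$. Here an edge is needed.

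For a fixed sample size, the probability of any event in Case 1 tends to its probability in Case 2 as $M\to\infty$. The cases differ in the average conditional variance of $X$ given $Z$, which is $7/8$ in the first and $1$ in the second. A spurious edge thus appears when unresolved signal is mistaken for noise. A reliable lower bound on the noise would prevent this. We will show that every consistent method implicitly contains such a bound.

## 3 CONDITIONAL INDEPENDENCE AND THE NOISE LEVEL

We first fix notation. A *space* is a Borel subset of a Euclidean space, so variables may be discrete, continuous, mixed or multidimensional. The data are $N$ independent, identically distributed observations. Statistics are Borel measurable and may use auxiliary randomness. We write "w.h.p." for "with probability tending to one as $N\to\infty$," under a fixed law.

On every space we use the Gaussian kernel in its random feature form [19]. Let $\omega=(\xi,\tau)$ have law $\rho$, where $\xi$ is standard normal and $\tau$ is independent and uniform on $[0,2\pi]$. Put

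$$\psi(x,\omega)=\cos(\xi^{\mathrm T}x+\tau),\qquad \phi(x)=\psi(x,\cdot)\in\mathcal H=L^2(\rho).$$

Then $\langle\phi(x),\phi(x')\rangle=\frac12e^{-\|x-x'\|^2/2}$. The embedding $e(v)=\int\phi\,dv$ of a law $v$ determines its characteristic function, so $e$ is injective.

For a law $P$ of $(X,Z)$, let $f_P(z)=E[\phi(X)\mid Z=z]$. The *noise level* is

$$R(P)=R(X|Z)=E\|\phi(X)-f_P(Z)\|^2=\tfrac12-E\|f_P(Z)\|^2. \tag{1}$$

The following is a form of the characterization used in [10, 13].

**Lemma 1.** *We have $R(X|Z)\ge R(X|Y,Z)$, with equality if and only if $X\perp\!\!\!\perp Y\mid Z$.*

Indeed, the difference equals $E\|E[\phi(X)|Y,Z]-E[\phi(X)|Z]\|^2$, and $e$ is injective.

**Regression in RKHS.** Split the data into a fixed number, at least two, of nearly equal folds. On each training set, minimize the average of $\|\phi(X_i)-G\phi(Z_i)\|^2$ plus $\lambda\|G\|_{\mathrm{HS}}^2$ over Hilbert–Schmidt operators $G$, with $\lambda=N^{-1/4}$. Project the predictions onto the unit ball. Let $\hat R_N(X|Z)$ be the average held-out squared error. This is a squared-error version of the cross-validated score of [13]. Define

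$$\alpha_P(\lambda)=\inf_G\big\{E\|G\phi(Z)-f_P(Z)\|^2+\lambda\|G\|^2_{\mathrm{HS}}\big\}.$$

**Lemma 2.** *For every $P$, $\alpha_P(\lambda)\to0$ as $\lambda\to0$, and*

$$\hat R_N=R(P)+\Delta_N+O_P(N^{-1/2}),$$

*where $\Delta_N\ge0$ and $E\Delta_N\le\alpha_P(N^{-1/4})+O(N^{-1/4})$.*

This standard estimate is proved in Appendix A1. It shows that the noise level can always be estimated from above.

## 4 EXISTENCE OF LOCALLY CONSISTENT SCORES

### 4.1 The Characterization

Let $\mathcal M\subseteq\mathcal N$ be arbitrary sets of laws of $(X,Z)$. We want to avoid spurious edges on $\mathcal M$ and missing edges on $\mathcal N$.

**Definition 1 (Local Consistency).** *A procedure that decides whether to add $Y$ to the parents $Z$ of $X$ is locally consistent on $(\mathcal M,\mathcal N)$ if:*

1. *it adds $Y$ w.h.p. whenever $X\not\perp\!\!\!\perp Y\mid Z$ and the law of $(X,Z)$ is in $\mathcal N$;*
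2. *it omits $Y$ w.h.p. whenever $X\perp\!\!\!\perp Y\mid Z$ and the law of $(X,Z)$ is in $\mathcal M$.*

Any score gives such a procedure through the sign of its local change, and so does any test. The choice $\mathcal N=\mathcal M$ asks for correctness only inside the model.

**Definition 2 (Certificate).** *A certificate for $(\mathcal M,\mathcal N)$ is a sequence of statistics $\ell_N$ of the $(X,Z)$ data such that*

1. *$\ell_N\to R(P)$ in probability for every $P\in\mathcal N$;*
2. *$\ell_N\le R(P)$ w.h.p. for every $P\in\mathcal M$.*

*We call $\mathcal M$ certifiable if it has a certificate with $\mathcal N$ the set of all laws.*

One-sided inference of this kind goes back to Donoho [9]. The absence of universal rates for estimating a Bayes risk is shown in [2].

Necessity will require only one kind of variable $Y$. A *reading* of $x$ is a pair $(\omega,B)$, where $\omega\sim\rho$ and $B\in\{-1,1\}$ has conditional mean $\psi(x,\omega)/2$. It is a noisy one-bit measurement of a random feature. The law of a reading of $X$ determines the law of $X$.

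The *twin law* $P^{\mathrm{tw}}$ of $(X,Y,Z)$ is obtained as follows. Draw $(X,Z)\sim P$, draw a conditionally independent copy of $X$ given $Z$, and let $Y$ be a reading of the copy. Then

$$E\big[\tfrac12-2B\,\psi(X,\omega)\big]=R(P)\quad\text{under }P^{\mathrm{tw}}. \tag{2}$$

**Theorem 1.** *For any $\mathcal M\subseteq\mathcal N$, the following are equivalent.*

*(a) There are tests whose rejection probability tends to $0$ under $P^{\mathrm{tw}}$ for every $P\in\mathcal M$, and to $1$ under every $Q\ne P^{\mathrm{tw}}$ with the same $(X,Z)$ and $(Y,Z)$ marginals as $P^{\mathrm{tw}}$, for every $P\in\mathcal N$.*

*(b) There is a certificate for $(\mathcal M,\mathcal N)$.*

*(c) There is a penalty $\Pi_N$, computed from the $(X,Z)$ data, such that for every space of values of $Y$ the following procedure is locally consistent on $(\mathcal M,\mathcal N)$:*

$$\text{add }Y\iff \hat R_N(X|Z)-\hat R_N(X|Y,Z)>\Pi_N. \tag{3}$$

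The proof is in Appendix A2. Every locally consistent procedure satisfies (a), so the regression score succeeds whenever anything does. Only its penalty depends on the model.

In (a), the mechanism of $Y$ is a noisy version of that of $X$. Imposing the model assumption on both variables therefore gains nothing over imposing it on one.

### 4.2 From a Test to a Penalty

The main step is (a) $\Rightarrow$ (b). By Eq. 2, the bits $B_i$ would reveal the noise level. We cannot simulate them, because each needs a second draw of $X$ at the same $Z_i$.

Instead we try all $2^N$ bit strings and retain those that the test accepts on small subsamples. We then minimize the empirical version of Eq. 2 over the retained strings. The true string is retained, so the minimum is a lower bound up to sampling error. The next lemma shows that no retained string can push it much lower. It is related to sampling theorems for dense constraint satisfaction problems [1].

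Let $W_1,W_2,\ldots$ be independent with law $P$ on a space $\mathcal W$, and let $\mathcal K$ be a compact metric space of labels. A *pattern function* of order $n$ is a bounded Borel function $h$ on $(\mathcal W\times\mathcal K)^n$ that is continuous in the labels. For $v\in\mathcal K^N$, let $U_N(h,v)$ be its average over ordered $n$-tuples of pairs $(W_i,v_i)$ with distinct indices. An *extension* of $P$ is a law $Q$ on $\mathcal W\times\mathcal K$ with first marginal $P$. Write $Q[h]=\int h\,dQ^n$.

**Lemma 3 (Relabeling).** *Let $h_0,h_1,\ldots$ be pattern functions. Suppose that $Q[h_0]\ge r$ for every extension with $Q[h_l]\le0$ for all $l\ge1$. Then for each $\epsilon>0$ there are $J$ and $\delta>0$ such that w.h.p., simultaneously for all $v\in\mathcal K^N$,*

$$\max_{1\le l\le J}U_N(h_l,v)\le\delta\ \Longrightarrow\ U_N(h_0,v)\ge r-\epsilon .$$

We also do not know from which sample size onward the test is reliable. The following lemma combines countably many guesses.

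**Lemma 4 (Combination).** *Suppose that statistics $L_{N,j}\in(-\infty,\infty]$ satisfy:*

*(i) $L_{N,j}\ge R(P)-\epsilon$ w.h.p., for every $P\in\mathcal N$, $j\ge1$ and $\epsilon>0$;*

*(ii) $\lim_{k\to\infty}\liminf_{N\to\infty}\Pr\{\min_{j\le k}L_{N,j}\le R(P)\}=1$ for every $P\in\mathcal M$.*

*Then $(\mathcal M,\mathcal N)$ has a certificate.*

In particular, a countable union of certifiable classes is certifiable. Both lemmas are proved in Appendix A1.

## 5 CAUSAL SEARCH PROCEDURE

We now turn to graphs, assuming no feedback or hidden common causes. Assumptions are naturally placed on causal mechanisms. A search, however, also fits anticausal regressions, about which such assumptions may say nothing.

A *mechanism class* $\mathcal C$ assigns a set $\mathcal C(\mathcal X,\mathcal Z)$ of laws to each pair of spaces. It is *closed under readings* if replacing the effect by a reading of it keeps a law in the class. A *$\mathcal C$-network* is a law that is Markov to a directed acyclic graph (DAG) $\mathcal G$, with the law of $(X_i,X_{PA_i})$ in $\mathcal C$ for every non-root $i$. Roots are unrestricted.

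**Definition 3.** *A method that outputs a DAG is sound if, under every law, that law is w.h.p. Markov to the output. It is consistent on $\mathcal C$ if, for every $\mathcal C$-network faithful to its graph $\mathcal G$, the output is w.h.p. Markov equivalent to $\mathcal G$.*

Soundness says that misspecification may add edges but never produces a false independence.

Suppose each $\mathcal C(\mathcal X,\mathcal Z)$ is certifiable. Let $\ell_N(i|A)$ be the corresponding certificate applied to $(X_i,X_A)$. For $A=\emptyset$, use the sample variance of $\phi(X_i)$ minus $N^{-1/4}$. Define

$$\Pi_N=2N^{-1/4}+\max_{i,A}\big(\hat R_N(X_i|X_A)-\ell_N(i|A)\big)_+,$$

$$S(i,A)=-\hat R_N(X_i|X_A)-|A|\,\Pi_N. \tag{4}$$

For each ordering of the variables, give each node a set of predecessors that maximizes $S$. Output the resulting DAG with the fewest edges. This is the sparsest permutation principle of [20], applied to the score in Eq. 4.

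**Theorem 2.** *Let $\mathcal C$ be closed under readings. The following are equivalent.*

*(a) For any three spaces, some method is sound and consistent on $\mathcal C$.*

*(b) Every $\mathcal C(\mathcal X,\mathcal Z)$ is certifiable.*

*(c) For any finite list of spaces, some method is sound and consistent on $\mathcal C$.*

*Under (b), the search above is such a method, whether or not $\mathcal C$ is closed under readings.*

**Corollary 1.** *For given spaces, a single sound method recovers the equivalence class of every faithful model $X_i=g_i(X_{PA_i},E_i)$ with independent noises and*

$$E\|g_i(z,E_i)-g_i(z',E_i)\|\le L\|z-z'\|^\beta$$

*for some unknown $L,\beta>0$. The noise laws are otherwise arbitrary.*

The proofs are in Appendix A3. If all regressions among the variables lie in the class, then $S$ is locally consistent at every step, and GES can replace the search over orderings [7, 13, 22].

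## 6 CERTIFIABLE CLASSES

### 6.1 Arbitrarily Distributed Causes

Let $\mathcal K$ be a set of laws on $\mathcal X$ that is compact in the total variation distance $d$. Examples are all laws on a finite set, or the normal laws with mean and positive variance in a compact range. Let $\mathcal F$ be any class of Borel maps $\kappa:\mathcal Z\to\mathcal K$. Write $\mu\otimes\kappa$ for the law with $Z\sim\mu$ and $X|Z\sim\kappa(Z)$, and put

$$\mathcal M(\mathcal F)=\{\mu\otimes\kappa:\ \kappa\in\mathcal F,\ \mu\text{ any law on }\mathcal Z\}.$$

**Definition 4 (Template).** *A template with key length $s\ge0$ is a sequence of Borel sets $\mathcal V_n\subseteq\mathcal Z^s\times(\mathcal Z\times\mathcal K)^n$, $n\ge1$, whose sections in $\mathcal K^n$ are closed. A function $h$ from a subset of $\mathcal Z$ to $\mathcal K$ fits it with key $c\in\mathcal Z^s$ if*

$$\big(c;(z_1,h(z_1)),\ldots,(z_n,h(z_n))\big)\in\mathcal V_n$$

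*for all $n$ and all distinct $z_1,\ldots,z_n$ in the domain of $h$.*

*The template shatters a Borel set $C$ if there are a key $c$ and Borel maps $a,b:C\to\mathcal K$, different at every point, such that every $h$ on $C$ with $h(z)\in\{a(z),b(z)\}$ fits it with key $c$. It is thin if it shatters no uncountable Borel set.*

**Theorem 3.** *$\mathcal M(\mathcal F)$ is certifiable if and only if there are countably many thin templates with the following property. For every $\kappa\in\mathcal F$ and every nonempty countable $D\subseteq\mathcal Z$, the restriction of $\kappa$ to $D$ fits one of the templates with a key whose entries lie in $D$.*

The proof is in Appendix A4. The criterion mentions neither samples nor distributions of the cause. It is related to Talagrand's description of Glivenko–Cantelli classes by shattering [25], and to nonuniform learnability [4].

For example, a fixed modulus of continuity defines a thin template. An uncountable set contains arbitrarily close points at which $d(a,b)$ exceeds a fixed positive number, and such a pair cannot be shattered. Monotonicity of a binary effect in a scalar cause also defines one, since $[0,1]$ holds only countably many disjoint open intervals. If $\mathcal Z$ is countable, every template is thin.

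The keys cannot be dropped, as an adaptation of an example in [6] shows. Let $\mathcal Z$ encode the real sequences. Let $\kappa_y(z)$ take one of two values according to whether $y$ occurs in $z$. On any $D$, either $\kappa_y$ is constant or $y$ is a term of some $c\in D$. So countably many templates suffice, each admitting one function per key.

Suppose instead that countably many keyless templates sufficed. Each $\kappa_y$ would fit one of them on all of $\mathcal Z$, since otherwise one violation of each could be collected into a countable set. Some template would then fit $\kappa_{y_n}$ for infinitely many distinct $y_n$. It would shatter the sequences listing $\{y_n:n\in I\}$, where $I$ ranges over an uncountable Borel family of subsets of $\mathbb N$ realizing all finite intersection patterns. Such a family exists by fact (F3) of Appendix A4, applied to random subsets.

### 6.2 Bounded Densities

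Let $\nu$ be a law on $\mathcal X\times\mathcal Z$ with $Z$-marginal $\mu$. Suppose that each $P\in\mathcal M$ satisfies $P\le c_P\nu$ and $P_Z\ge\mu/c_P$ for some constant $c_P$.

**Theorem 4.** *The following are equivalent.*

*(a) $\mathcal M$ is certifiable.*

*(b) $\{f_P:P\in\mathcal M\}$ lies in a countable union of compact subsets of $L^2(\mu;\mathcal H)$.*

*(c) There is one function $\alpha(\lambda)\to0$ such that $\alpha_P(\lambda)=O(\alpha(\lambda))$ as $\lambda\to0$, for every $P\in\mathcal M$.*

*(d) Procedure (3), with some deterministic penalty tending to zero, is locally consistent on $(\mathcal M,\text{all laws})$.*

The usual assumption that the regression function lies in the RKHS gives $\alpha(\lambda)=\lambda$. Theorem 4 shows exactly how far it can be weakened.

**Corollary 2.** *Let $\mathbb B$ be a Banach space of Borel functions whose norm dominates the supremum norm. Consider $Z\sim\mu$ and $X\in\{-1,1\}$ with $E[X|Z]=g(Z)/2$ and $\|g\|_{\mathbb B}\le1$. This class is certifiable if and only if the unit ball of $\mathbb B$ is totally bounded in $L^2(\mu)$.*

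The proofs are in Appendix A5. For a uniform cause on $[0,1]$, bounded variation suffices and continuity does not. The latter is a binary form of the impossibility theorem of [24].

Monotonicity in each of two causes suffices when they are uniform on a square, because bounded monotone functions are totally bounded in $L^2$. It fails when their distribution is unrestricted, because monotone functions can take arbitrary values on the antidiagonal.

## 7 CONCLUSION

We showed that local consistency is attainable exactly when the noise level can be estimated from below, and that a penalized RKHS regression score then attains it. The same condition governs sound recovery of the equivalence class. These are pointwise asymptotic results: they give no finite-sample guarantee, and the general penalty is not efficiently computable. Models that place unrelated assumptions on different variables, and models with confounders or feedback, are not characterized here.

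## APPENDIX

### A1: PROOFS OF LEMMAS 2–4

*Proof of Lemma 2.* If $g\in L^2(P_Z)$ is orthogonal to the Gaussian RKHS, the measure $g\,dP_Z$ has zero Fourier transform, so $g=0$. Hence the functions $G\phi(\cdot)$ are dense in $L^2(P_Z;\mathcal H)$, and $\alpha_P(\lambda)\to0$.

On a training set of size $n$, the empirical risk is $\frac12-2\langle G,\hat b\rangle+\langle G,G\hat C\rangle$. Here $\hat b$ and $\hat C$ are the averages of $\phi(X_i)\otimes\phi(Z_i)$ and $\phi(Z_i)\otimes\phi(Z_i)$. Each deviates from its mean by at most $n^{-1/2}$ in expected Hilbert–Schmidt norm.

Comparison with $G=0$ shows that the empirical and population penalized minimizers both have $\|G\|^2_{\mathrm{HS}}\le1/\lambda$. On this ball the expected uniform deviation of the risk is at most $3/(\lambda\sqrt n)$. The expected excess risk is therefore at most $\alpha_P(\lambda)+6/(\lambda\sqrt n)$, and projection does not increase it.

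Let $\Delta_N$ be the excess risk averaged over folds. The held-out losses are bounded, so Chebyshev's inequality gives the remaining term. □

*Proof of Lemma 3.* **Approximation.** Call a pattern function *simple* if it depends on the points of $\mathcal W$ only through their cells in a finite Borel partition. Regard $h$ as a bounded measurable map from $\mathcal W^n$ to the separable space $C(\mathcal K^n)$. Its conditional expectations along the $n$-fold products of an increasing, generating sequence of finite partitions converge in $L^1$.

Thus, given $\gamma>0$, every sufficiently fine partition in the sequence carries a simple $h'$ with $\int\sup_{\text{labels}}|h-h'|\,dP^n<\gamma$. Applying the law of large numbers for U-statistics to this supremum gives, w.h.p.,

$$|Q[h]-Q[h']|<\gamma\ \text{ for all }Q,\qquad |U_N(h,v)-U_N(h',v)|<\gamma\ \text{ for all }v. \tag{5}$$

**Compactness.** The extensions of $P$ form a tight, weakly closed set, which is therefore compact. On this set, $Q\mapsto\int1_A(w)g(v)\,dQ$ is continuous for Borel $A$ and continuous $g$, because $1_A$ is an $L^1(P)$ limit of bounded continuous functions. By the Stone–Weierstrass theorem, $Q[h']$ is continuous for simple $h'$. By Eq. 5, so is $Q[h]$.

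Consequently there are $J$ and $\delta\in(0,\epsilon/2]$ such that

$$\max_{1\le l\le J}Q[h_l]\le2\delta\ \Longrightarrow\ Q[h_0]\ge r-\epsilon/2. \tag{6}$$

Otherwise a limit point of counterexamples would contradict the hypothesis.

**Comparison.** Choose one partition for $h_0,\ldots,h_J$, with $\gamma=\delta/3$. Given $v$, define an extension $Q_v$ by drawing $W\sim P$ and then drawing a label from the empirical label distribution in the cell of $W$. In empty cells use any fixed label.

The law of (cell, label) under $Q_v$ differs from its empirical counterpart only through the cell frequencies, which do not depend on $v$ and converge. Sampling a fixed number of indices with and without replacement differs by $O(1/N)$ in total variation. Hence w.h.p. $|U_N(h_l',v)-Q_v[h_l']|<\gamma$ for all $v$ and $0\le l\le J$. With Eq. 5, this gives $|U_N(h_l,v)-Q_v[h_l]|<\delta$. Now apply Eq. 6 to $Q_v$. □

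*Proof of Lemma 4.* Let $K$ be the largest $k\le N$ with

$$\min_{j\le k}L_{N,j}\ge\hat R_N-1/k.$$

Set $\ell_N=\hat R_N-1/K$, or $\ell_N=0$ if there is no such $k$.

For $P\in\mathcal N$, Lemma 2 and (i) show that each fixed $k$ qualifies w.h.p. So $K\to\infty$ and $\ell_N\to R(P)$ in probability. On the event $K\ge k$ we have $\ell_N\le\min_{j\le k}L_{N,j}$. For $P\in\mathcal M$, (ii) therefore gives $\ell_N\le R(P)$ w.h.p. □

### A2: PROOF OF THEOREM 1

**(b) $\Rightarrow$ (c).** Take $\Pi_N=(\hat R_N(X|Z)-\ell_N)_++N^{-1/4}$, and let $P$ be the law of $(X,Z)$.

If $P\in\mathcal N$, then $\Pi_N\to0$. Under conditional dependence, the improvement in Eq. 3 has a positive limit by Lemmas 1 and 2, so $Y$ is added w.h.p.

If $P\in\mathcal M$ and $X\perp\!\!\!\perp Y\mid Z$, then w.h.p.

$$\hat R_N(X|Y,Z)\ge R(P)-N^{-1/4}\ge\ell_N-N^{-1/4},$$

so $Y$ is omitted.

**(c) $\Rightarrow$ (a).** A conditionally independent law is determined by its $(X,Z)$ and $(Y,Z)$ marginals. The laws $Q$ in (a) are therefore conditionally dependent, and Eq. 3 is the required test.

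**(a) $\Rightarrow$ (b).** Let $T_n\in[0,1]$ be the rejection probability of the test given $n$ observations. Attach an independent $\omega_i\sim\rho$ to each observation. Put $W_i=(X_i,Z_i,\omega_i)$ and use labels $b\in\{-1,1\}$. With $Y=(\omega,b)$, each $T_n$ is a pattern function.

Let $C_1,C_2,\ldots$ be a countable algebra generating the Borel sets of pairs $(z,\omega)$. Define

$$g_l=\big(b-\tfrac12\psi(x,\omega)\big)1_{C_l}(z,\omega),\qquad h_0=\tfrac12-2b\,\psi(x,\omega).$$

Call $v\in\{-1,1\}^N$ *$j$-admissible* if

$$U_N(T_n,v)\le\tfrac12\ \ (j\le n\le\sqrt N),\qquad |U_N(g_l,v)|\le N^{-1/4}\ \ (l\le N).$$

Let $L_{N,j}$ be the minimum of $U_N(h_0,v)-N^{-1/4}$ over $j$-admissible $v$, with $\min\emptyset=\infty$. We check the two conditions of Lemma 4.

*Condition (i).* Let $P\in\mathcal N$. Let $Q$ be an extension of the product of $P$ and $\rho$, with $Q[g_l]=0$ for all $l$ and $Q[T_n]\le\frac12$ for all $n\ge j$. The first constraints say that

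$$E_Q[B\mid Z,\omega]=\tfrac12E[\psi(X,\omega)\mid Z,\omega].$$

So $Q$ has the same $(X,Z)$ and $(Y,Z)$ marginals as $P^{\mathrm{tw}}$. Its rejection probability does not tend to one, which forces $Q=P^{\mathrm{tw}}$. By Eq. 2, $Q[h_0]=R(P)$.

Apply Lemma 3 with the constraints $\pm g_l$ and $T_n-\frac12$ for $n\ge j$. For large $N$, every $j$-admissible string meets any given finite set of these constraints to within any given $\delta$. This proves (i).

*Condition (ii).* Let $P\in\mathcal M$, and choose $j$ with $P^{\mathrm{tw}}[T_n]\le\frac14$ for all $n\ge j$. On an enlarged probability space, draw bits so that the $(W_i,B_i)$ are independent with law $P^{\mathrm{tw}}$.

Hoeffding's inequality [12] states that a $[0,1]$-valued U-statistic of order $n$ exceeds its mean by $t$ with probability at most $e^{-2\lfloor N/n\rfloor t^2}$. So $(B_1,\ldots,B_N)$ fails to be $j$-admissible with probability at most

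$$\sqrt N\,e^{-\lfloor\sqrt N\rfloor/8}+2N e^{-2\sqrt N/9}\to0 .$$

By Eq. 2, the average of $h_0$ on this string is $R(P)+O_P(N^{-1/2})$. Hence $L_{N,j}\le R(P)$ w.h.p. □

### A3: PROOFS OF THEOREM 2 AND COROLLARY 1

The implication (c) $\Rightarrow$ (a) is immediate.

**(b) $\Rightarrow$ (c).** Under every law, $\Pi_N\to0$ and $S(i,A)\to-R(X_i|X_A)$ in probability. By Lemma 1, w.h.p., in every ordering each node is independent of its other predecessors given its selected parents. This ordered Markov property implies the global one [15], so the method is sound.

Now take a $\mathcal C$-network and an ordering compatible with its graph $\mathcal G$. Put $r=R(X_i|X_{PA_i})$. Every set $A$ of predecessors has $R(X_i|X_A)\ge r$. So, w.h.p.,

$$\hat R_N(X_i|X_A)\ge r-N^{-1/4},\qquad \hat R_N(X_i|X_{PA_i})\le r+\Pi_N-2N^{-1/4}.$$

The second inequality uses validity of the certificate only at the true parent set. Thus $S(i,PA_i)>S(i,A)$ whenever $|A|>|PA_i|$. The output $\hat{\mathcal G}$ therefore has at most as many edges as $\mathcal G$.

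Under faithfulness, every d-separation of $\hat{\mathcal G}$ holds in $\mathcal G$. Hence $\hat{\mathcal G}$ contains every adjacency of $\mathcal G$, and the edge count forces equal skeletons.

For an unshielded triple, take a set that separates its endpoints in $\hat{\mathcal G}$, and hence in $\mathcal G$. In both graphs, the middle node is a collider exactly when it lies outside this set. The graphs have the same skeleton and unshielded colliders, so they are Markov equivalent [18].

**(a) $\Rightarrow$ (b).** Fix $\mathcal M=\mathcal C(\mathcal X,\mathcal Z)$. Let $\mathcal M^\circ$ consist of the corresponding laws of $(X^\circ,Z)$, where $X^\circ$ is a reading of $X$.

For $P\in\mathcal M^\circ$, consider its twin law on $(X^\circ,Y,Z)$. We claim that this is a faithful $\mathcal C$-network whose graph separates $X^\circ$ and $Y$ by $Z$. If $X^\circ\perp\!\!\!\perp Z$, the three variables are independent and the empty graph works.

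Otherwise take the fork $X^\circ\leftarrow Z\to Y$. Both mechanisms are in $\mathcal C$ by closure. Faithfulness requires five dependences:

- $X^\circ$ depends on $Z$ by assumption, and so does $Y$, because readings determine laws.
- $X^\circ$ and $Y=(\omega,B)$ are dependent, because $2E[B\psi(X^\circ,\omega)]=E\|f_P(Z)\|^2$ exceeds $\|Ef_P(Z)\|^2$, its value under independence.
- $X^\circ$ depends on $Z$ given $Y$. Otherwise its conditional law given $(Y,Z)$ would be almost surely a function of $Y$, and also of $Z$. Both values of a reading's bit have probability at least $1/4$, so the law of $(Y,Z)$ is equivalent to a product measure. By Fubini's theorem the conditional law would be constant, a contradiction. The same argument shows that $Y$ depends on $Z$ given $X^\circ$.

Accept conditional independence when $Z$ separates $X^\circ$ and $Y$ in the output of the given method. By consistency, this test accepts every twin law of $\mathcal M^\circ$ w.h.p. By soundness, it rejects every conditionally dependent law w.h.p. Theorem 1 gives a locally consistent procedure on $(\mathcal M^\circ,\text{all laws})$, for every space of values of $Y$.

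Finally, given data on $(X,Y,Z)$, simulate a reading $X^\circ$ of each $X$ and apply that procedure. Since readings determine laws, $X^\circ\perp\!\!\!\perp Y\mid Z$ holds exactly when $X\perp\!\!\!\perp Y\mid Z$. The result is locally consistent on $(\mathcal M,\text{all laws})$. By Theorem 1, $\mathcal M$ is certifiable. □

*Proof of Corollary 1.* Let $\mathcal F_j$ be the set of maps $g$ into the unit ball of $\mathcal H$ with $\|g(z)-g(z')\|\le j\|z-z'\|^{1/j}$. Since $\phi$ is Lipschitz, each causal regression function lies in some $\mathcal F_j$. Let $L_{N,j}$ be the infimum of the empirical squared risk over $\mathcal F_j$, minus $N^{-1/4}$. Condition (ii) of Lemma 4 follows by inserting $f_P$.

For (i), finitely many small cubes carry nearly all the mass of $Z$, and members of $\mathcal F_j$ are uniformly close to constants on each. For functions constant on these cubes, the risk depends only on the cube frequencies and the means of $\phi(X)$ in the cubes, which converge. So the empirical risk converges uniformly over $\mathcal F_j$ under every law, and (i) follows. Apply Lemma 4 and Theorem 2. □

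### A4: PROOF OF THEOREM 3

We use three facts about standard Borel spaces.

- **(F1)** A Borel set with compact sections in a Polish factor has a Borel projection onto the other factor [14, Theorem 18.18].
- **(F2)** An injective Borel map has a Borel image and a Borel inverse [14, Corollary 15.2].
- **(F3)** Let $\Lambda$ be an atomless probability measure, and let $E_n$ be $\Lambda^n$-null for each $n\ge1$. Then some uncountable Borel set has no $n$-tuple of distinct points in $E_n$, for any $n$. This is Mycielski's theorem [17], transferred from Lebesgue measure by [14, Theorem 17.41].

**Sufficiency.** Let $j$ enumerate the pairs consisting of a template and a tuple of observation indices. The corresponding values of $Z$ form the key.

Consider the observations that come after those indices. Define $L_{N,j}$ as the least average of $\|\phi(X_i)-e(h(Z_i))\|^2$ on them, minus $N^{-1/4}$, where $h$ ranges over functions on their $Z$ values that fit the template with that key. Set $L_{N,j}=\infty$ if there is no such observation or function. This statistic is Borel by (F1). We check Lemma 4.

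*Condition (ii).* Let $P=\mu\otimes\kappa$ with $\kappa\in\mathcal F$. Apply the hypothesis to $D=\{Z_1,Z_2,\ldots\}$. There is a finite random $j$ for which $h=\kappa$ is allowed at every sample size. For each fixed $j$, the empirical risk of $\kappa$ is $R(P)+O_P(N^{-1/2})$. This gives (ii).

*Condition (i).* Let $P$ be any law, and condition on the key $c$. In Lemma 3, use labels in $\mathcal K$ and the objective $h_0=\|\phi(x)-e(v)\|^2$. The constraints are:

- $1\{z=z'\}\,d(v,v')$;
- for each $n$, the indicator that $z_1,\ldots,z_n$ are distinct, times the distance of $(v_1,\ldots,v_n)$ from the corresponding section of $\mathcal V_n$. The distance is truncated at 1, and is 1 if the section is empty.

These are pattern functions by (F1), and they vanish on every allowed labeling.

Let $Q$ be an extension under which they have mean zero. It suffices to show that its label $V$ is almost surely a function of $Z$, since then $Q[h_0]\ge R(P)$.

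Let $V'$ be a conditionally independent copy of $V$ given $Z$. The first constraint gives $V=V'$ on the atoms of $Z$. Suppose $\Pr(V\ne V')>0$, and let $\Lambda$ be the law of $(Z,V,V')$ given this event. Its $Z$-marginal is atomless. Its $(Z,V)$ and $(Z,V')$ marginals are absolutely continuous with respect to the law of $(Z,V)$ under $Q$.

So, for $\Lambda^n$-almost every tuple, the $z_i$ are distinct, each $v_i\ne v_i'$, and all $2^n$ choices of labels lie in $\mathcal V_n$ with key $c$. By (F3), all tuples of distinct points in some uncountable Borel set have these properties. This set projects injectively to $\mathcal Z$. By (F2), it is the graph of a Borel pair $(a,b)$ over an uncountable Borel set. The template shatters that set, a contradiction. Lemma 3 and integration over the key now give (i).

**Necessity.** Let $\ell_t$ be a certificate. Call a pair $(P,r)$ *$k$-safe* if

$$P^t\{\ell_t\le r\}\ge\tfrac12\quad\text{for all }t\ge k.$$

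The left side is upper semicontinuous when $P$ varies in total variation and $r$ varies in $\mathbb R$. So the $k$-safe pairs form a closed set.

*Construction.* Put $\sigma^2(v)=\frac12-\|e(v)\|^2$. Fix $k$, a rational $\eta\in(0,1)$, and a rational probability vector $w$ of length $s$. For $c\in\mathcal Z^s$, $u\in\mathcal K^s$ and labeled points $(z_i,v_i)_{i\le n}$, define

$$P_{u,n}=(1-\eta)\sum_{j\le s}w_j\,\delta_{c_j}\otimes u_j+\frac\eta n\sum_{i\le n}\delta_{z_i}\otimes v_i,$$

$$r_{u,n}=(1-\eta)\sum_{j\le s}w_j\sigma^2(u_j)+\frac\eta n\sum_{i\le n}\sigma^2(v_i).$$

Let $\mathcal V_n$ consist of those $(c;(z_i,v_i)_{i\le n})$ for which $(P_{u,n},r_{u,n})$ is $k$-safe for some $u$. By compactness of $\mathcal K^s$ and (F1), this is a template. There are countably many choices of $(k,\eta,w)$.

*Covering.* Fix $\kappa\in\mathcal F$ and a nonempty countable $D$. The laws $\mu$ on $D$ form a complete metric space in total variation. It is the union over $k$ of the closed sets on which $(\mu\otimes\kappa,R(\mu\otimes\kappa))$ is $k$-safe.

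By Baire's theorem, one of these sets contains a ball. We may center the ball at a finitely supported law $\sum_jw_j\delta_{c_j}$ with rational weights. Take $\eta$ smaller than its radius and $u_j=\kappa(c_j)$. Then $\kappa$ restricted to $D$ fits the template $(k,\eta,w)$ with key $c$.

*Thinness.* Suppose that this template shatters an uncountable Borel set $C$, with key $c$ and maps $a,b$. Choose an atomless law $\nu$ on $C$. Draw $z_i\sim\nu$ independently, and let $v_i$ be $a(z_i)$ or $b(z_i)$ with equal probability.

Let $Q_u$ and $r_u$ be the expectations of $P_{u,n}$ and $r_{u,n}$. Under $Q_u$, the conditional law of $X$ on the atomless part is $(a+b)/2$. The parallelogram identity and concavity of $\sigma^2$ give

$$R(Q_u)\ge r_u+4\delta,\qquad\text{where } 4\delta=\frac\eta4\int\|e(a)-e(b)\|^2\,d\nu>0 .$$

The certificate converges under every law. So for each $u$ there is $t=t(u)\ge k$ with

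$$Q_u^t\{\ell_t>r_u+3\delta\}>0.9 .$$

Take the neighborhood of $u$ defined by $\max_jd(u_j',u_j)<1/(10t)$ and $|r_{u'}-r_u|<\delta$. Finitely many such neighborhoods cover $\mathcal K^s$.

At each of their centers, $P_{u,n}^t\{\ell_t>r_u+3\delta\}$ is a bounded V-statistic of the pairs $(z_i,v_i)$. As $n\to\infty$, it converges in probability to the displayed probability. Also $r_{u',n}-r_{u'}$ does not depend on $u'$ and tends to zero.

Hence there is a realization, with distinct $z_i$, for which these finitely many probabilities exceed $0.8$ and $|r_{u',n}-r_{u'}|<\delta$. Every $u'$ lies in the neighborhood of some center $u$, and there

$$P_{u',n}^t\{\ell_t>r_{u',n}\}>0.7\quad\text{for }t=t(u).$$

So no $u'$ gives a $k$-safe pair. This realization is not in $\mathcal V_n$, which contradicts shattering. □

### A5: PROOFS OF THEOREM 4 AND COROLLARY 2

**(a) $\Rightarrow$ (b).** Let $\mathcal M_k$ contain those $P\in\mathcal M$ for which $c_P\le k$ and $(P,R(P))$ is $k$-safe. These sets cover $\mathcal M$.

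Given a sequence $P_j\in\mathcal M_k$, pass to a subsequence whose densities converge weak-* in $L^\infty(\nu)$ to the density of a law $P$. Then $P_j^t\to P^t$ setwise for each $t$, as in [24, Lemma 4.2]. Indeed, this holds on rectangles, and the common density bound extends it to all events.

Given $\epsilon>0$, choose $t\ge k$ with $P^t\{\ell_t>R(P)-\epsilon\}>\frac12$. The same holds under $P_j$ for large $j$, so $k$-safety forces $R(P_j)>R(P)-\epsilon$. Since $E_{P_j}\|\phi(X)-f_P(Z)\|^2\to R(P)$, we obtain

$$\tfrac1k\|f_{P_j}-f_P\|^2_{L^2(\mu)}\le E_{P_j}\|\phi(X)-f_P(Z)\|^2-R(P_j)\to0 .$$

So the regression functions of $\mathcal M_k$ form a relatively compact set.

**(b) $\Rightarrow$ (c).** Let $\alpha_f(\lambda)$ be defined like $\alpha_P(\lambda)$, with regression function $f$ and $Z\sim\mu$. It tends to zero for each $f$, and its square root is 1-Lipschitz in $f$. So its supremum $\alpha_k(\lambda)$ over the $k$th compact set tends to zero.

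Intersect these sets with the unit ball, so that $\alpha_k\le1$, and put $\alpha=\sum_k2^{-k}\alpha_k$. Then $\alpha(\lambda)\to0$. If $f_P$ lies in the $k$th set, then $\alpha_P\le c_P2^k\alpha$.

**(c) $\Rightarrow$ (d).** Put $\epsilon_N=\alpha(N^{-1/4})+N^{-1/4}$. By Lemma 2, the improvement in Eq. 3 is at most $O_P(\epsilon_N)$ under conditional independence with $P\in\mathcal M$. Under conditional dependence it has a positive limit. The penalty $\sqrt{\epsilon_N}$ therefore works.

**(d) $\Rightarrow$ (a).** This follows from Theorem 1. □

*Proof of Corollary 2.* The map $g\mapsto f_P$ multiplies $L^2(\mu)$ distances by a positive constant. So total boundedness gives Theorem 4(b).

Conversely, (b) covers the unit ball of $\mathbb B$ by countably many norm-closed sets that are totally bounded in $L^2(\mu)$. By Baire's theorem, one of them contains a ball of $\mathbb B$. Translating and rescaling that ball proves the claim. □
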